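\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\x}{\mathsf{x}}
\newcommand{\y}{\mathsf{y}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}
\title{Estimating the Copula of two Brownian Motions Run on Different Clocks: Minimax Rates and a KPZ Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two Brownian motions with constant correlation $\rho$ are run on two unknown clocks, which are independent of them and have speeds bounded away from zero and infinity. From $n$ equidistant observations on a fixed interval we estimate $\rho$ and the conditional copula of the pair, even when the realized covariance tends to zero. For speeds of H\"older order $\beta$, the minimax rate is $n^{-1/4}$ if $0\le\beta\le1$ and $n^{-\beta/(2\beta+2)}$ if $\beta\ge1$ (for the copula, away from time zero and from $|\rho|=1$). When $\beta<1$ and the speeds range over a slowly shrinking neighbourhood of one, we identify the limit experiment at independence. In that setting, the minimax sum of errors for testing $\rho=0$ against $\rho=\theta(4/n)^{1/4}$ converges to $\E[1\wedge e^{\mathcal H(\theta^4,0)}]$, where $\mathcal H$ solves the Kardar--Parisi--Zhang (KPZ) equation with flat initial condition.
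\end{abstract}

\section{Introduction}

By Sklar's Theorem, the law of a random vector splits into its marginals and a copula. For stochastic processes, a copula may be temporal, linking the values of one process at several times (\cite{DNO}), or spatial, linking several processes. The second use is the dominant one in finance, where it is also customary, since \cite{Clark}, to model each price as a Brownian motion run on its own business clock. For multivariate models with one clock per component see \cite{BNPS}.

Sauri and Zinn \cite{SZ} showed that the conditional temporal copula of one time-changed Brownian motion can be estimated at rate $n^{-1/2}$, with a mixed Gaussian limit, by substituting the realized variation for the clock. This leaves the spatial question. Suppose that
\begin{equation}\label{model}
X_t=W^1_{T_t},\qquad Y_t=W^2_{S_t},\qquad 0\le t\le1,
\end{equation}
where $W^1$ and $W^2$ have correlation $\rho$ and the clocks $T$ and $S$ are unknown. How well does one discretely observed path determine the copula of $(X_s,Y_t)$?

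Some special cases are well understood. If $T=S$, the realized correlation converges at rate $n^{-1/2}$ (\cite{BNS}). If the clocks are different but known, the problem is one of non-synchronous sampling, and the estimator of \cite{HY} has the same rate. A constant unknown time shift is studied in \cite{HRY,Koike}. None of this covers \eqref{model}, where the shift is an unknown function. Whenever $\{t:T_t=S_t\}$ is a null set, the realized covariance of $X$ and $Y$ tends to zero, whatever the value of $\rho$.

We answer the question for clocks that are independent of $(W^1,W^2)$ and have speeds bounded away from zero and infinity. We give an asymptotically Gaussian estimator and find the minimax rate over every H\"older class of speeds. The rate is never $n^{-1/2}$. It is $n^{-1/4}$ for all classes from measurable to Lipschitz speeds, and improves only beyond that. Unlike the rate $n^{-1/4}$ in \cite{Bibinger}, it arises without observation noise. The difficulty is concentrated near independence. There, for speeds close to one and of H\"older order less than one, we determine the exact asymptotic power of the best test. It is given by the stochastic heat equation, whose logarithm solves the KPZ equation.

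The reason is the following. Realized variations synchronize the two paths up to an error of order $n^{-1/2}$, and this error is asymptotically a Brownian motion. The products $\Delta_i^nX\Delta_j^nY$ of nearly synchronous increments form a space-time white noise, and the correlation appears as a mean shift along the hidden Brownian path. The closest earlier work is therefore that of Arias-Castro, Cand\`es, Helgason and Zeitouni \cite{ACHZ}. They found the threshold $m^{-1/4}$ for detecting a random walk of length $m$ planted in independent Gaussian noise, using a strip statistic and the number of intersections of two paths. Kim and Lamacraft \cite{KL} related such planted walks to the KPZ equation by physical arguments, and Alberts, Khanin and Quastel \cite{AKQ1} proved that lattice polymer partition functions converge at this scale. In these works the noise field and the random walk are part of the model. Here there are only $2n$ observations and no law is prescribed for the clocks, so both objects have to be derived, and one has to show that the data contain nothing more. Our priors adapt the unpredictable paths of \cite{BPP,HM}, which were brought to detection problems in \cite{ACHZ}.

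Section \ref{sec:back} sets up the model and the limit objects. The results are stated in Section \ref{sec:res} and proved in Section \ref{sec:proofs}.

\section{Background}\label{sec:back}

We write $a\lesssim b$ if $a\le cb$ for a constant $c$ that does not depend on $n$, $\rho$ or the clocks, and $a\asymp b$ if $a\lesssim b\lesssim a$. The operator and Hilbert--Schmidt norms are $\|\cdot\|$ and $\|\cdot\|_2$. For a process $Z$ we put $\Delta_i^nZ=Z_{i/n}-Z_{(i-1)/n}$ and $[Z]^n_t=\sum_{i\le nt}(\Delta_i^nZ)^2$.

\subsection{Copulas of two Time-Changed Brownian motions}

In \eqref{model}, $W=(W^1,W^2)$ is a Brownian motion with standard components and correlation $\rho\in[-1,1]$. The clocks are independent of $W$. We condition on them, and so treat them as deterministic parameters. As in the lead-lag model of \cite{HRY}, each component is a martingale in its own filtration, but the pair need not be a semimartingale.

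Fix $M>1$. Let $\cC_0$ be the set of absolutely continuous pairs $(T,S)$ with $T_0=S_0=0$ and $M^{-1}\le\dot T,\dot S\le M$. For $\beta>0$ and $m=\lceil\beta\rceil-1$, let $\cC_\beta\subset\cC_0$ consist of the pairs whose speeds $\dot T,\dot S$ have $m$ derivatives bounded by $M$, the $m$-th being $(\beta-m)$-H\"older with constant $M$. We put $\tau=T_1\wedge S_1$.

Let $\Psi_r$ be the bivariate Gaussian copula with correlation $r$. The \emph{conditional copula} of $(X_s,Y_t)$ given the clocks is
\[
C(s,t;u,v)=\psi_\rho(T_s,S_t;u,v),\qquad
\psi_\rho(x,y;\cdot,\cdot):=\Psi_{\rho\sqrt{(x\wedge y)/(x\vee y)}}.
\]
The case $\rho=1$, $S=T$ is the one in \cite{SZ}. We use the classical relations
\begin{equation}\label{plackett}
0\le\partial_r\Psi_r(u,v)\le\frac1{2\pi\sqrt{1-r^2}},\qquad
\Psi_r(\tfrac12,\tfrac12)=\frac14+\frac{\arcsin r}{2\pi}.
\end{equation}

\subsection{Limit Theorems and the Directed Polymer}

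A centred Gaussian quadratic form can be written as $\sum_k\lambda_k(g_k^2-1)$ with independent standard normal $g_k$. We call $\max_k|\lambda_k|$ its operator norm. By Lyapunov's theorem, finitely many such forms are jointly asymptotically normal if their operator norms tend to zero and their covariances converge.

Let $\mathcal L$ be the space of bounded Lipschitz functions $f(t,x)$ on $[0,\infty)\times\R$ that vanish when $|x|$ exceeds some $x_f$. Let $\xi$ be a white noise on $[0,1]\times\R$ and $B$ an independent standard Brownian motion. For $\theta\in\R$, denote by $\mathbb Q_\theta$ the law of the field
\begin{equation}\label{limitexp}
\eta(f)=\xi(f)+\theta\int_0^1f(t,B_t)\,dt,\qquad f\in\mathcal L.
\end{equation}
The partition function of the continuum directed polymer (\cite{AKQ1,AKQ2}) is
\[
Z_\theta=\sum_{k\ge0}\theta^k\int_{0<t_1<\dots<t_k<1}\int_{\R^k}\prod_{r=1}^k\varphi_{t_r-t_{r-1}}(x_r-x_{r-1})\,\xi(dt_r,dx_r),
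\]
where $t_0=x_0=0$ and $\varphi_t$ is the centred normal density with covariance $t\,\Id$. By orthogonality, $\E Z_\theta^2=\mathfrak z(\theta^2)$, where
\begin{equation}\label{second}
\mathfrak z(\lambda)=\sum_{k\ge0}\lambda^k\int_{s_r>0,\ \sum s_r\le1}\prod_{r=1}^k\frac{ds_r}{\sqrt{4\pi s_r}}
=\sum_{k\ge0}\frac{(\lambda/2)^k}{\Gamma(1+k/2)}.
\end{equation}
The chaos expansion also gives
\[
\E\big[Z_\theta\,e^{\xi(f)-\Var\xi(f)/2}\big]=\E\exp\Big(\theta\int_0^1f(t,B_t)\,dt\Big).
\]
Comparing Laplace transforms, we get $d\mathbb Q_\theta/d\mathbb Q_0=Z_\theta$. By Brownian scaling and time reversal of the series, $Z_\theta$ has the law of $\mathcal Z(\theta^4,0)$, where
\[
\partial_t\mathcal Z=\tfrac12\partial_x^2\mathcal Z+\mathcal Z\xi,\qquad\mathcal Z(0,\cdot)=1,
\]
with a white noise on $[0,\infty)\times\R$. The field $\mathcal H=\log\mathcal Z$ is the Cole--Hopf solution of the KPZ equation with flat initial condition.

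\section{Estimating the conditional copula of $(X,Y)$}\label{sec:res}

We observe $(X_{i/n},Y_{i/n})$ for $i=0,\dots,n$. Our estimators pair increments according to the readings of the realized clocks. For a bounded Borel function $w$ put
\[
\Gamma_n(w)=\sum_{i,j=1}^nw\big([X]^n_{(i-1)/n},[Y]^n_{(j-1)/n}\big)\,\Delta_i^nX\,\Delta_j^nY.
\]
For $f\in\mathcal L$ and $h>0$ let $f_h(x,y)=f(x,(x-y)/h)$. With $\kappa(t,x)=1\wedge(2-|x|)^+$ and $\tau_n=[X]^n_1\wedge[Y]^n_1$, define
\[
\rho_n(h)=\Gamma_n(\kappa_h)/\tau_n,\qquad
C^n(s,t;u,v)=\psi_{\rho_n(h)}([X]^n_s,[Y]^n_t;u,v).
\]
Here and below, estimators of $\rho$ are truncated to $[-1,1]$. The numerator is a realized kernel (cf.\ \cite{BNHLS}) whose lags are measured in estimated business time. Our first result gives feasible confidence intervals.

\begin{theorem}\label{thm:clt}
Let $(T,S)\in\cC_0$ and $|\rho|<1$. If $h\to0$ and $h\sqrt n\to\infty$, then
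\[
\sqrt{\frac{3\tau_n}{8(1+\rho_n(h)^2)h}}\,\big(\rho_n(h)-\rho\big)\xrightarrow{d}N(0,1).
\]
For fixed $s,t\in(0,1]$ and $u,v\in(0,1)$, the error $h^{-1/2}(C^n-C)$ is asymptotically centred normal with variance $8(1+\rho^2)(\partial_\rho C)^2/(3\tau)$.
\end{theorem}

This rate can be arbitrarily close to $n^{-1/4}$. The next theorem gives the optimal rate. Put
\[
r_n=\begin{cases}n^{-1/4}&\text{if }0\le\beta\le1,\\ n^{-\beta/(2\beta+2)}&\text{if }\beta\ge1.\end{cases}
\]

\begin{theorem}\label{thm:rate}
For every $\beta\ge0$, as $n\to\infty$,
\[
\inf_{\hat\rho}\ \sup_{|\rho|\le1,\ (T,S)\in\cC_\beta}\E|\hat\rho-\rho|\asymp r_n.
\]
Moreover, for all $t_0,\bar\rho\in(0,1)$,
\[
\inf_{\hat C}\ \sup_{|\rho|\le\bar\rho,\ (T,S)\in\cC_\beta}\E\sup_{\substack{t_0\le s,t\le1\\0\le u,v\le1}}|\hat C-C|(s,t;u,v)\asymp r_n.
\]
The infima are over all estimators.
\end{theorem}

For $\beta\le1$ the rate is attained by $\rho_n(h)$ with a data-driven $h$. When $|\rho|$ is much larger than $n^{-1/4}$, the correlation itself helps to synchronize the paths, and the parametric rate is gradually recovered, up to logarithms, without any smoothness.

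\begin{theorem}\label{thm:local}
There is an estimator $\tilde\rho_n$ such that, uniformly in $|\rho|\le1$ and $(T,S)\in\cC_0$,
\[
\E|\tilde\rho_n-\rho|\lesssim\frac{\log^6n}{n^{1/4}+|\rho|\sqrt n}.
\]
Conversely, uniformly in $n^{-1/4}\le\rho_0\le1/4$,
\[
\inf_{\hat\rho}\ \sup_{\rho_0\le\rho\le2\rho_0,\ (T,S)\in\cC_0}\E|\hat\rho-\rho|\gtrsim\frac1{\rho_0\sqrt n}.
\]
\end{theorem}

We do not know whether a logarithmic factor is necessary here.

\subsection{The limit experiment at independence}

We now localize around two standard Brownian motions. Let $\delta_n\to0$ with $\delta_n\ge n^{-1/2}\log^5n$, and let $\cC_{\beta,n}$ be the set of $(T,S)\in\cC_\beta$ whose speeds take values in $[1-\delta_n,1+\delta_n]$. Write $P^{T,S}_{n,\theta}$ for the law of the observations when
\[
\rho=\theta\,(4/n)^{1/4},
\]
and put $\eta_n(f)=h^{-1/2}\Gamma_n(f_h)$ with $h=2/\sqrt n$. The first part of the next theorem says that the field \eqref{limitexp} can be extracted from the data, whatever the clocks. The second says that, for least favourable clocks, the data contain no further information on $\theta$.

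\begin{theorem}\label{thm:kpz}
Let $0\le\beta<1$.
\begin{enumerate}
\item[(i)] For every $\theta$ and every sequence of clocks in $\cC_{\beta,n}$, the finite-dimensional distributions of $\eta_n$ under $P^{T,S}_{n,\theta}$ converge to those of $\mathbb Q_\theta$.
\item[(ii)] For every finite $\Theta\subset\R$ there are priors $\pi_n$ on $\cC_{\beta,n}$ such that the mixtures $Q_{n,\theta}=\int P^{T,S}_{n,\theta}\,d\pi_n$ satisfy, under $Q_{n,0}$,
\[
\Big(\frac{dQ_{n,\theta}}{dQ_{n,0}}\Big)_{\theta\in\Theta}\xrightarrow{d}(Z_\theta)_{\theta\in\Theta}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $0\le\beta<1$, $\theta\ne0$ and $\alpha\in(0,1)$. Let $\phi$ range over all randomized tests and $(T,S)$ over $\cC_{\beta,n}$. Then
\[
\inf_\phi\Big\{\sup_{T,S}P^{T,S}_{n,0}\phi+\sup_{T,S}P^{T,S}_{n,\theta}(1-\phi)\Big\}\longrightarrow\E\big[1\wedge\mathcal Z(\theta^4,0)\big],
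\]
and the maximin power at level $\alpha$ satisfies
\[
\sup\Big\{\inf_{T,S}P^{T,S}_{n,\theta}\phi:\ \sup_{T,S}P^{T,S}_{n,0}\phi\le\alpha\Big\}\longrightarrow\inf_{c\ge0}\big\{c\alpha+\E(\mathcal Z(\theta^4,0)-c)^+\big\}.
\]
\end{corollary}

Thus $n\rho^4/4$ plays the role of time in the KPZ equation. The limits do not depend on $\delta_n$: knowing both speeds to within $n^{-1/2}\log^5n$ is no more useful than knowing them to within $o(1)$.

\section{Proofs}\label{sec:proofs}

We work in business time, with the filtration $(\mathcal F_u)$ of $W$, and extend $W$ to negative times. Put
\[
I_i=(T_{(i-1)/n},T_{i/n}],\qquad J_j=(S_{(j-1)/n},S_{j/n}].
\]
Let $\x_u=[X]^n_{(i-1)/n}$ for $u\in I_i$, $\y_v=[Y]^n_{(j-1)/n}$ for $v\in J_j$, and $\x_0=\y_0=0$. These processes are adapted and non-decreasing. Up to $O(1/n)$, both $\x_u-u$ and $\y_v-v$ are partial sums of independent centred variables of size $1/n$. Hence
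\[
\mathcal E_n:=\sup_u|\x_u-u|+\sup_v|\y_v-v|
\]
is $O(n^{-1/2})$ in every $L^p$, uniformly over $\cC_0$, and so are $\sup|[X]^n-T|$ and $\sup|[Y]^n-S|$. If $\hat\rho$ is the truncation of $\hat\Gamma/\tau_n$, then, distinguishing whether $\tau_n\ge\tau/2$,
\begin{equation}\label{ratio}
|\hat\rho-\rho|\lesssim|\hat\Gamma-\rho\tau|+|\tau_n-\tau|.
\end{equation}
We start with two lemmas for the upper bounds and two for the lower bounds.

\begin{lemma}\label{lem:dec}
For bounded Borel $w$,
\begin{equation}\label{dec}
\Gamma_n(w)=\rho\int_0^\tau w(\x_u,\y_u)\,du+\cM(w),\quad
\cM(w)=\int_0^{T_1}\!P_u\,dW^1_u+\int_0^{S_1}\!Q_v\,dW^2_v,
\end{equation}
where the adapted integrands are the pathwise integrals
\[
P_u=\int_0^{u\wedge S_1}w(\x_u,\y_v)\,dW^2_v,\qquad Q_v=\int_0^{v\wedge T_1}w(\x_u,\y_v)\,dW^1_u.
\]
For fixed $f\in\mathcal L$ and all $h\ge n^{-1/2}$, we have $\E\cM(f_h)^4\lesssim h^2$.
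\end{lemma}

\begin{proof}
By It\^o's formula,
\[
\Delta_i^nX\Delta_j^nY=\int_{I_i}W^2(J_j\cap[0,u])\,dW^1_u+\int_{J_j}W^1(I_i\cap[0,v])\,dW^2_v+\rho|I_i\cap J_j|,
\]
where $W^k(\cdot)$ denotes the increment over an interval. Both integrands vanish up to time $T_{(i-1)/n}\vee S_{(j-1)/n}$, at which the weight of this term is known. We may therefore move the weight inside the integrals, and summation gives \eqref{dec}.

Let $w=f_h$ and $R_n=x_f+\mathcal E_n/h$, which is bounded in every $L^p$. Let $g$ be the function integrated in $P_u$, extended by zero. It is supported in $[u-R_nh,u]$. Since $\y$ is monotone, its total variation is $\lesssim1$. For any such $g$, integration by parts gives
\begin{equation}\label{path}
h^{-1/2}\Big|\int g\,dW^2\Big|\lesssim\sup_{0\le x\le R_n}|\widetilde W_x|\le(1+R_n)\sup_{x\ge0}\frac{|\widetilde W_x|}{1+x},
\end{equation}
where $\widetilde W_x=h^{-1/2}(W^2_u-W^2_{u-xh})$ is a standard Brownian motion. The right side is bounded in $L^4$. The same holds for $Q_v$, and the Burkholder--Davis--Gundy inequality gives the moment bound.
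\end{proof}

We call the first term of \eqref{dec} the drift. Put $B^n_u=(\x_{u\wedge\tau}-\y_{u\wedge\tau})/h$.

\begin{lemma}\label{lem:weak}
(a) Under the assumptions of Theorem \ref{thm:clt}, $h^{-1/2}\cM(\kappa_h)$ converges in law to $N(0,\frac83(1+\rho^2)\tau)$.

(b) Let $h=2/\sqrt n$ and $f\in\mathcal L$. If $\rho\to0$ and both speeds tend to one uniformly, then $(B^n,h^{-1/2}\cM(f_h))\xrightarrow{d}(B,\xi(f))$, with the uniform topology in the first coordinate.
\end{lemma}

\begin{proof}
In case (a) take $f=\kappa$. Fix $m$, let $c_k=k\tau/m$, and for $b\in\R$ put
\[
\Xi_k(b)=h^{-1/2}\iint_{(c_{k-1},c_k]^2}f\Big(c_{k-1},b+\frac{u-v}h\Big)\,dW^1_u\,dW^2_v,
\]
the sum of the iterated It\^o integrals over $v<u$ and $u<v$. We claim that
\begin{equation}\label{freeze}
\lim_{m\to\infty}\limsup_{n\to\infty}\E\Big|h^{-1/2}\cM(f_h)-\sum_{k=1}^m\Xi_k(B^n_{c_{k-1}})\Big|^2=0.
\end{equation}
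Since $B^n$ is adapted, the difference is a sum of two It\^o integrals. We treat the one against $W^1$; the other is analogous. Its integrand at $u$ is $h^{-1/2}\int g_u\,dW^2$, where $g_u$ is as in \eqref{path}. It is therefore bounded in $L^4$. Unless $u\in[c_k,c_k+R_nh]$ for some $k$, the Lipschitz property of $f$ gives
\[
\sup|g_u|\lesssim\mathcal E_n+1/m+\omega_n(M/m),
\]
where $\omega_n$ is the sum of the moduli of continuity of $(\x-\id)/h$ and $(\y-\id)/h$. These two processes are tight with continuous limits, by the fourth moment criterion for partial sums. So the bound tends to zero in probability as $n\to\infty$ and then $m\to\infty$. If $\widetilde W^\delta$ interpolates $\widetilde W$ linearly on $\delta\mathbb Z$, then
\[
h^{-1/2}\Big|\int g_u\,dW^2\Big|\lesssim\sup_{[0,R_n]}|\widetilde W-\widetilde W^\delta|+\sup|g_u|\int_0^{R_n}|d\widetilde W^\delta|.
\]
The law of $\widetilde W$ does not depend on $u$ or $n$, the sequence $R_n$ is tight, and $\delta$ is arbitrary. Hence the integrand tends to zero in $\P\otimes du$-measure, and then in $L^2$. It\^o's isometry proves \eqref{freeze}.

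For deterministic $b$, $\Xi_k(b)$ is a centred Gaussian quadratic form independent of $\mathcal F_{c_{k-1}}$. By Young's inequality its operator norm is $O(\sqrt h)$. Uniformly for bounded $b$, its variance is
\[
\frac\tau m\int\big\{f(c_{k-1},x)^2+\rho^2f(c_{k-1},b+x)f(c_{k-1},b-x)\big\}\,dx+o(1).
\]
In case (a), $B^n\to0$ in probability, $\kappa$ is even and $\int\kappa^2dx=8/3$. Conditioning the characteristic function successively on $\mathcal F_{c_{m-1}},\dots,\mathcal F_{c_0}$ gives the assertion.

In case (b), $B^n_{c_k}-B^n_{c_{k-1}}$ equals, up to $o_\P(1)$,
\[
h^{-1}\sum_i\big((\Delta_i^nX)^2-|I_i|\big)-h^{-1}\sum_j\big((\Delta_j^nY)^2-|J_j|\big),
\]
with sums over the intervals contained in $(c_{k-1},c_k]$. This form is also independent of $\mathcal F_{c_{k-1}}$. Its operator norm is $O(n^{-1/2})$, its variance tends to $1/m$, and its covariance with $\Xi_k(b)$ is $O(|\rho|h^{-3/2}/n)=o(1)$. The pair thus has a Gaussian limit with independent coordinates, and this limit does not depend on $b$. Successive conditioning, \eqref{freeze} and the tightness of $B^n$ prove (b).
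\end{proof}

For the lower bounds, represent the data by $z=\sqrt n\,((\Delta_i^nX)_i,(\Delta_j^nY)_j)\in\R^{2n}$. This vector is centred Gaussian with covariance $\Id+E$, where
\[
E=D+\rho\begin{pmatrix}0&A\\A^\top&0\end{pmatrix},\quad A_{ij}=n|I_i\cap J_j|,\quad D=\diag\big((n|I_i|-1)_i,(n|J_j|-1)_j\big).
\]
The row and column sums of $A$ are at most $M$, so $\|A\|\le M$. Let $p_E$ be the density of $z$; thus $p_0$ is the standard normal density. For small $\|E\|$ its formula extends analytically to complex $\rho$. Primes will refer to a second pair of clocks, with the same $\rho$.

\begin{lemma}\label{lem:det}
Let $d=\|D\|\vee\|D'\|$, $e=d+|\rho|$ and $N=\sum_{i,j}A_{ij}A'_{ij}$. If $\rho\in\mathbb C$ and $e$ is smaller than a constant depending on $M$, then
\[
\log\Big|\int\frac{p_E\,\overline{p_{E'}}}{p_0}\Big|\le\tfrac12\tr(DD')+\big(1+O(|\rho|^2)\big)|\rho|^2N+O\big(n(de^3+e^6)\big).
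\]
For real $\rho$, $p_Ep_{E'}/p_0$ is proportional to the centred normal density with covariance $(\Id+E')(\Id-EE')^{-1}(\Id+E)$.
\end{lemma}

\begin{proof}
For real $\rho$, the identity
\[
(\Id+E)^{-1}+(\Id+E')^{-1}-\Id=(\Id+E)^{-1}(\Id-EE')(\Id+E')^{-1}
\]
gives the last assertion and shows that the integral is $\det(\Id-EE')^{-1/2}$. This also holds when $E$ and $E'$ contain different correlations. By analytic continuation in both, the integral in the lemma equals
\[
\exp\sum_{k\ge1}\frac1{2k}\tr\big((E\overline{E'})^k\big).
\]
The first term is $\frac12\tr(DD')+|\rho|^2N$, and those with $k\ge3$ sum to $O(ne^6)$. Up to $O(nde^3)$, the second term is
\[
\tfrac12|\rho|^4\sum_{i,j,k,l}A_{ij}A_{kl}A'_{il}A'_{kj}.
\]
If $i<k$, then $A_{ij}A_{kl}>0$ forces $j\le l$, while $A'_{il}A'_{kj}>0$ forces $l\le j$. The case $i>k$ is symmetric. So only terms with $i=k$ or $j=l$ contribute, and the sum is at most $2M^2N$.
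\end{proof}

Our priors are built from a smooth version of the multiscale walk in \cite{HM}. Fix a smooth function $\chi$ supported in $[0,3]$ and equal to one on $[1,2]$. Given $l_*\ge0$ and weights $1\le b_l\le(1+l)^2$, put
\begin{equation}\label{F}
F(t)=\sum_{l=0}^{l_*}b_l2^{-l}\sum_{k=0}^{2^l-1}\zeta_{lk}\,\chi(2^lt-k),\qquad0\le t\le1.
\end{equation}
The $\zeta_{lk}$ are independent, and either all uniform on $[-1,1]$ or all standard normal. For $2^{1-l_*}\le s\le1$ let $\sigma(s)=b_l2^{-l}$, where $2^{1-l}\le s<2^{2-l}$. Bold letters denote normalized increments, as in $\mathbf F=(\sqrt n\Delta_i^nF)_{i\le n}$.

\begin{lemma}\label{lem:prior}
(a) If $0\le t'<t\le1$ and $t-t'\ge2^{1-l_*}$, then some $\zeta_{lk}$ enters $F(t)$ with coefficient $\sigma(t-t')$ and does not enter $F$ on $[0,t']$.

(b) There is $c_0$, depending only on $\chi$, such that $\|\Cov\mathbf F\|\le c_0$. If $F'$ is an independent copy of $F$ and $O$ is a matrix with $\|O\|\le1/(2c_0)$, then
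\[
\E\exp(\mathbf F\cdot O\mathbf F')\le\exp(c_0^2\|O\|^2).
\]
\end{lemma}

\begin{proof}
(a) Take the level $l$ that defines $\sigma(t-t')$, and $k=\lfloor2^lt\rfloor-1$. Then $2^lt-k\in[1,2)$ and $2^lt'-k<0$.

(b) Write $\mathbf F=\Lambda\zeta$. The map $\Lambda$ is the composition of $\Lambda_0:\zeta\mapsto\dot F\in L^2[0,1]$ with a contraction. For $l\le l'$, the block $(l,l')$ of $\Lambda_0^*\Lambda_0$ has $O(2^{l'})$ non-zero entries, each $O(b_lb_{l'}2^{-l'})$. Hence
\[
\|\Lambda^\top\Lambda\|_2^2\le\|\Lambda_0^*\Lambda_0\|_2^2\lesssim\sum_{l'\ge0}(1+l')^92^{-l'}<\infty.
\]
Let $c_0$ bound $\|\Lambda^\top\Lambda\|_2$. This gives the first claim. By H\"older's inequality for Schatten norms, the singular values $s_k$ of $\Lambda^\top O\Lambda$ satisfy $\sum s_k^2\le c_0^2\|O\|^2\le1/4$. Since $\E e^{x\zeta_{lk}}\le e^{x^2/2}$, replacing first $\zeta$ and then $\zeta'$ by Gaussian vectors cannot decrease the expectation. For Gaussian vectors it equals $\prod(1-s_k^2)^{-1/2}\le\exp\sum s_k^2$.
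\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clt}]
On $\{\mathcal E_n\le h\}$, whose probability tends to one, the drift of $\Gamma_n(\kappa_h)$ is exactly $\rho\tau$. The errors of the realized variations are $O_\P(n^{-1/2})=o_\P(\sqrt h)$. Apply Lemma \ref{lem:weak}(a) and the delta method.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
\emph{Upper bound for $\beta\le1$.} We choose $h$ by Lepski's method \cite{Lepski}. Let $G_k=\Gamma_n(\kappa_{h_k})$ with $h_k=4^kn^{-1/2}$, $k\ge0$, and put
\begin{align*}
\hat k&=\min\{k:|G_l-G_k|\le2\cdot4^ln^{-1/4}\text{ for all }l\ge k\},\\
k^*&=\min\{k:|G_l-\rho\tau|\le4^ln^{-1/4}\text{ for all }l\ge k\}.
\end{align*}
Then $\hat k\le k^*$, so $|G_{\hat k}-\rho\tau|\le3\cdot4^{k^*}n^{-1/4}$. By Lemma \ref{lem:dec},
\[
\P(k^*>k)\le\P(\mathcal E_n>h_k)+\sum_{l\ge k}\P\big(|\cM(\kappa_{h_l})|>2^l\sqrt{h_l}\big)\lesssim16^{-k}.
\]
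Thus $\E4^{k^*}\lesssim1$. By \eqref{ratio}, $\rho_n(h_{\hat k})$ has risk $\lesssim n^{-1/4}$ over $\cC_0$.

\emph{Upper bound for $\beta>1$.} We maximize a contrast over alignments, as \cite{HRY} do over shifts. By \cite[Theorem 2.7.1]{vdVW}, a H\"older ball of order $1+\beta$ on $[0,1]$ has entropy $O(\delta^{-1/(1+\beta)})$ at uniform distance $\delta$. So $\cC_\beta$ contains a $1/n$-net $\mathcal N$ with $\log|\mathcal N|\lesssim n^{1/(1+\beta)}$. For $\nu=(T',S')\in\mathcal N$ let
\[
G_\nu=\sum_{i,j}\mathbf 1\{|T'_{i/n}-S'_{j/n}|\le(M+2)/n\}\,\Delta_i^nX\,\Delta_j^nY.
\]
Its mean lies between $0$ and $\rho\tau$, and equals $\rho\tau$ when $\nu$ is within $1/n$ of $(T,S)$. The matrix of indicators has bounded row and column sums. Hence $G_\nu-\E G_\nu$ is a quadratic form in $2n$ Gaussian variables with operator norm $O(1/n)$. By Bernstein's inequality, $\mathcal D=\max_\nu|G_\nu-\E G_\nu|$ satisfies
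\[
\E\mathcal D\lesssim(n^{1/(1+\beta)}/n)^{1/2}=r_n.
\]
Let $\hat\nu$ maximize $|G_\nu|$, and suppose by symmetry that $\rho\ge0$. Then $-\mathcal D\le G_{\hat\nu}\le\rho\tau+\mathcal D$ and $|G_{\hat\nu}|\ge\rho\tau-\mathcal D$. These imply $|G_{\hat\nu}-\rho\tau|\le3\mathcal D$, and \eqref{ratio} applies.

\emph{Lower bound.} Since $\cC_1\subset\cC_\beta$ for $\beta\le1$, we may assume $\beta\ge1$. In \eqref{F} take uniform coefficients,
\[
2^{l_*}\le nr_n^2<2^{l_*+1},\qquad b_l=(1+\min(l,l_*-l))^2.
\]
For a small $\varepsilon>0$ put $T=\id+\varepsilon r_n^2F$, $S=\id$ and $\rho=\varepsilon r_n$. The $\beta$-H\"older norm of $\dot F$ is $\lesssim\sum_lb_l2^{l\beta}\lesssim(nr_n^2)^\beta=r_n^{-2}$, so $(T,S)\in\cC_\beta$. For two independent draws,
\begin{equation}\label{Dbound}
d\lesssim\varepsilon n^{-1/2}\log^3(2n),\qquad\tr(DD')=\varepsilon^2nr_n^4\,\mathbf F\cdot\mathbf F',\qquad nr_n^4\le1.
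\end{equation}
Also $N\le M^2N^*$, where $N^*$ counts the $i\in\{1,\dots,n\}$ with $|T_{i/n}-T'_{i/n}|\le2M/n$.

Put $\gamma(m)=1$ if $m/n<2^{1-l_*}$, and $\gamma(m)=2M/(\varepsilon nr_n^2\sigma(m/n))$ otherwise. Let $0=i_0<i_1<\dots<i_k$. Integrate out the coefficient that Lemma \ref{lem:prior}(a) attaches to the last gap, and iterate. This shows that $i_1,\dots,i_k$ are all counted with probability at most $\prod_r\gamma(i_r-i_{r-1})$. Moreover,
\[
\bar\gamma:=\sum_{m=1}^n\gamma(m)\lesssim n2^{-l_*}+\frac1{\varepsilon r_n^2}\sum_l\frac1{b_l}\lesssim\frac1{\varepsilon r_n^2}.
\]
Expanding $e^{\lambda N^*}=\sum_k(e^\lambda-1)^k\binom{N^*}k$, we obtain for small $\varepsilon$
\begin{equation}\label{overlap}
\E e^{\lambda N^*}\le\sum_{k\ge0}\big((e^\lambda-1)\bar\gamma\big)^k=1+O(\varepsilon)\quad\text{whenever }0\le\lambda\lesssim\varepsilon^2r_n^2.
\end{equation}
Let $q=\E p_E$ be the mixture density. Lemma \ref{lem:det}, the Cauchy--Schwarz inequality, Lemma \ref{lem:prior}(b), \eqref{Dbound} and \eqref{overlap} give $\int q^2/p_0\le1+O(\varepsilon)+o(1)$. For small $\varepsilon$ and large $n$, the total variation distance between $q$ and $p_0$ is therefore at most $1/2$. Since $p_0$ corresponds to $\rho=0$ and $T=S=\id$, Le Cam's two-point argument gives a risk $\gtrsim\varepsilon r_n$.

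\emph{The copula.} For the upper bound, truncate the estimator of $\rho$ to $[-\bar\rho,\bar\rho]$, insert it and the realized variations into $\psi$, and use the first relation in \eqref{plackett}. Conversely, by the second relation, $\sin(2\pi\hat C(1,1;\frac12,\frac12)-\frac\pi2)$ estimates $\rho\sqrt{\tau/(T_1\vee S_1)}$ with error at most $2\pi\sup|\hat C-C|$. Dividing by the realized version of the square root and truncating gives an estimator of $\rho$ with risk $\lesssim\E\sup|\hat C-C|+n^{-1/2}$. Since $n^{-1/2}=o(r_n)$, the lower bound carries over.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:local}]
\emph{Upper bound.} Let $n$ be large and $L=\log n$. Call an event negligible if its probability is $O(e^{-cL^2})$ for some $c>0$. By Bernstein's inequality and union bounds, outside a negligible event,
\begin{equation}\label{good}
|\x_u-\x_v-(u-v)|\le L\sqrt{|u-v|/n}+L^2/n,\quad |W_u-W_v|\le L\sqrt{|u-v|\vee n^{-1}}
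\end{equation}
for all $u,v\in[0,M]$ at which these are defined, and the first bound also holds for $\y$. We use repeatedly that a continuous local martingale $\cM$ started at zero satisfies
\begin{equation}\label{expmart}
\P(\sup|\cM|\ge x,\ \langle\cM\rangle_\infty\le y)\le2e^{-x^2/(2y)}.
\end{equation}

Suppose first that we know a number $r$ with $L^4n^{-1/4}\le r\le|\rho|$. Put $h=L^8/(nr^2)$ and $\ell=L^{13}/(nr^4)$, so that
\[
\ell=o(1),\qquad h=o(\ell),\qquad L\sqrt{\ell/n}=o(h),\qquad L^2\sqrt{h\ell}=o(r\ell).
\]
For integers $0\le k<k_n=\lfloor1/(2M\ell)\rfloor$, $|m|\le n$ and $a\in\{1,2\}$, let $G_k(m,a)=\Gamma_n(w)$ with
\[
w(x,y)=\mathbf 1\{k\ell\le x<(k+1)\ell,\ |x-y-mh|\le ah\}.
\]
Let $\hat m_k$ be the smallest maximizer of $|G_k(m,1)|$, and define
\[
\tilde\rho(r)=\frac1{(k_n-2)\ell}\sum_{k=2}^{k_n-1}G_k(\hat m_{k-2},2).
\]

On \eqref{good}, $U_k=\{u:k\ell\le\x_u<(k+1)\ell\}$ is a subinterval of $[0,\tau]$ of length $\ell(1+o(1))$, and $\x-\y$ oscillates by $o(h)$ over three consecutive $U_k$. The integrands of $G_k(m,a)$ in \eqref{dec} are Brownian increments over intervals of length $O(h)$, and they vanish outside a set of length $O(\ell)$. By \eqref{expmart}, outside a negligible event, all these martingale parts stay below $L^2\sqrt{h\ell}=o(r\ell)$ at all times. We work outside these exceptional events.

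Call $m$ \emph{$k$-close} if $|\x_u-\y_u-mh|\le h$ for some $u\in U_k$. The drift of $G_k(m,1)$ is zero unless $m$ is $k$-close, and it equals $\rho|U_k|$ for at least one $m$. Hence $\hat m_k$ is $k$-close, and the drift of $G_k(\hat m_{k-2},2)$ is exactly $\rho|U_k|$. These drifts sum to $\rho(k_n-2)\ell+O(L/\sqrt n)$.

To add up the martingale parts we need an adapted version of $\hat m_{k-2}$. Let $\varsigma_k=\inf\{u:\x_u\ge k\ell\}\wedge T_1$, a stopping time. Define $\tilde m_{k-2}$ like $\hat m_{k-2}$, but with the integrals in \eqref{dec} stopped at $\varsigma_k$. The drift is complete by then, so $\tilde m_{k-2}$ is also $(k-2)$-close. For every $(k-2)$-close $m$, the integrands of $G_{k-2}(m,1)$ vanish after $\varsigma_{k-1}+O(h)<\varsigma_k$. Stopping has no effect for such $m$, and so $\tilde m_{k-2}=\hat m_{k-2}$.

Now $\tilde m_{k-2}$ is $\mathcal F_{\varsigma_k}$-measurable, and the integrands of every $G_k(m,2)$ vanish up to $\varsigma_k$. The martingale parts of the $G_k(\tilde m_{k-2},2)$ therefore sum to the terminal value of a continuous local martingale. Outside the exceptional events, the $k$-th integrands are $O(L\sqrt h)$ and vanish at distance more than $O(h)$ from $U_k$, so its bracket is $O(L^2h)$. By \eqref{expmart}, outside a negligible event,
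\begin{equation}\label{track}
|\tilde\rho(r)-\rho|\lesssim L^2\sqrt h+L/\sqrt n\lesssim L^6/(r\sqrt n).
\end{equation}

It remains to choose $r$. By \eqref{path}, \eqref{good} and \eqref{expmart}, the pilot $\check\rho=\rho_n(L^2/\sqrt n)$ has error $O(L^3n^{-1/4})$ outside a negligible event. If $|\check\rho|<4L^4n^{-1/4}$, let $\tilde\rho_n=\rho_n(h_{\hat k})$, as in the previous proof. Otherwise let $\tilde\rho_n=\tilde\rho(r)$, where $r$ is the power of two in $(|\check\rho|/4,|\check\rho|/2]$. Up to negligible events, the first case occurs only if $|\rho|\le5L^4n^{-1/4}$, and then its contribution $O(n^{-1/4})$ to the risk is within the claimed bound. In the second case $r\le|\rho|\le5r$, and \eqref{track} holds simultaneously for the at most three possible values of $r$.

\emph{Lower bound.} Let $1\le m\le n$, and let $F$ be as in the lower bound of Theorem \ref{thm:rate}, with $\beta=1$ and $m$ in place of $n$. Take $S=\id$. On a block of $2m$ increments define $T$ by linear interpolation of
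\[
nT_{i/n}-i=\varepsilon\sqrt m\,F\big(\min(i,2m-i)/m\big),\qquad0\le i\le2m.
\]
Repeat this independently on $\lceil n/(2m)\rceil$ consecutive blocks. Completing the last block only adds information. For small fixed $\varepsilon$ the clocks belong to $\cC_0$. As $T=S$ at the ends of the blocks, the blocks of data are independent, with a common mixture density $q_\rho$.

Put $R=\varepsilon m^{-1/4}$. The reflection doubles $\tr(DD')$ and replaces $N^*$ by at most $2N^*+1$. So Lemmas \ref{lem:det} and \ref{lem:prior}(b), with \eqref{Dbound} and \eqref{overlap}, give
\[
\Big(\int|q_\rho|\Big)^2\le\int|q_\rho|^2/p_0\lesssim1\qquad\text{for all complex }|\rho|\le R.
\]
By Cauchy's formula, $q^*=\sup_{|\rho|\le3R/4}|q_\rho|$ satisfies $\int q^*\lesssim1$, and $|\partial_\rho^2q_\rho|\lesssim q^*/R^2$ for $|\rho|\le R/2$. We now use positivity, as in Glaeser's inequality \cite{Glaeser}. For real $|\rho|\le R/4$ and $t=\pm\frac R4\sqrt{q_\rho/q^*}$, Taylor's formula gives $0\le q_{\rho+t}\le t\,\partial_\rho q_\rho+O(q_\rho)$. Hence $(\partial_\rho q_\rho)^2/q_\rho\lesssim q^*/R^2$. The Fisher information of all blocks together is thus $\lesssim n/(mR^2)\asymp nR^2$ on $[0,R/4]$.

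If $\rho_0\le\varepsilon/8$, choose $m=\lfloor(\varepsilon/(8\rho_0))^4\rfloor$. Then $8\rho_0\le R\le16\rho_0$, and the information is $\lesssim n\rho_0^2$ on $[\rho_0,2\rho_0]$. If $\varepsilon/8<\rho_0\le1/4$, the same bound holds with $T=S=\id$. For small $c>0$, the points $\rho_0$ and $\rho_0+c/(\rho_0\sqrt n)$ lie in $[\rho_0,2\rho_0]$, and the Hellinger distance between the corresponding laws is $O(c)$. The two-point argument completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:kpz}]
Since $\rho=\theta\sqrt h$, Lemma \ref{lem:dec} gives
\[
\eta_n(f)=\theta\int_0^\tau f(\x_u,B^n_u)\,du+h^{-1/2}\cM(f_h).
\]
Part (i) follows from Lemma \ref{lem:weak}(b) and linearity in $f$. As the sequence of clocks is arbitrary, the convergence is uniform over $\cC_{\beta,n}$, and so it also holds under any mixtures.

For (ii) we may assume $0\in\Theta$. We construct priors for which the likelihood ratio has, asymptotically, a second moment no larger than that of $Z_\theta$. Together with (i), this forces convergence.

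\emph{Step 1: the prior.} It has three parameters $\varepsilon$, $K$ and $R$, which stay fixed as $n\to\infty$. We assume $c_0\varepsilon^2\le1$. Choose $\mu\in(\frac12,1)$ with $\beta\mu<\frac12$; this is where $\beta<1$ is used. Let $U=\varepsilon F$, where $F$ has Gaussian coefficients, $b_l=(1+l)^2$ and $l_*=\lfloor\mu\log_2n\rfloor$.

Let $e_1^\infty,e_2^\infty,\dots$ be the primitives, vanishing at zero, of the orthonormal Legendre polynomials on $[0,1]$. By Gram--Schmidt, there are $e_1,\dots,e_K$ in the span of the first $K$ of them such that $\mathbf e_1,\dots,\mathbf e_K$ are orthonormal in $\R^n$ and $e_k\to e_k^\infty$ as $n\to\infty$. Let $a$ be uniform on $\mathcal K=[-R,R]^K$ and independent of $U$. Put
\[
H=\sum_{k\le K}\big(a_k-\tfrac12\mathbf e_k\cdot\mathbf U\big)e_k,\qquad T=\id+\frac{H+U}{\sqrt n},\qquad S=\id-\frac H{\sqrt n}.
\]
Call $(a,U)$ \emph{good} if $a\in\mathcal K$ and all $|\zeta_{lk}|\le\log n$. This has probability $1-o(1)$, and $\pi_n$ is the law of $(T,S)$ conditioned on it. For good draws the speeds are $1+O(n^{-1/2}\log^4n)$, with $\beta$-H\"older constants $O(n^{\beta\mu-1/2}\log^4n)$. So $\pi_n$ is supported in $\cC_{\beta,n}$ for large $n$. With $d_n=n^{-1/2}\log^5n$, we then have $\|D\|\le d_n$, and
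\begin{equation}\label{band}
A_{ij}>0\quad\Longrightarrow\quad|i-j|\le3nd_n.
\end{equation}
Here $D=\diag(\mathbf H+\mathbf U,-\mathbf H)$. If $\Pi$ is the projection on the orthogonal complement of the $\mathbf e_k$, then $\mathbf H+\frac12\mathbf U=\sum a_k\mathbf e_k+\frac12\Pi\mathbf U$. For two draws it follows that
\begin{equation}\label{trace}
\tfrac12\tr(DD')=a\cdot a'+\Upsilon,\qquad\Upsilon=\tfrac14\mathbf U\cdot(\Id+\Pi)\mathbf U'.
\end{equation}

\emph{Step 2: a reference measure.} Define $V\in\R^K$ by $V_k=z^\top\mathsf V_kz$, where $\mathsf V_k=\frac12\diag(\mathbf e_k,-\mathbf e_k)$. The entries of $\mathsf V_k$ are $O(n^{-1/2})$. Put
\[
\tilde q=p_0\,\frac{\mathbf 1\{V\in\mathcal K\}}{|\mathcal K|\,\varphi_1(V)}.
\]
Under $p_0$, summation by parts and Lemma \ref{lem:weak}(b) show that $(V,\eta_n)$ converges in law to $((\int\dot e_k^\infty dB)_{k\le K},\xi)$. The first component is standard normal and independent of $\xi$. Hence, for every bounded continuous function $g$ of finitely many coordinates of the field,
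\begin{equation}\label{ref}
\int g(\eta_n)\,\tilde q\longrightarrow\E g(\xi).
\end{equation}
Given a good draw, $V$ has mean $a$ and covariance $\Id+o(1)$. By Chebyshev's inequality,
\begin{equation}\label{cube}
\lim_{R\to\infty}\limsup_{n\to\infty}Q_{n,\theta}(V\notin\mathcal K)=0.
\end{equation}

Take two good draws, and let $\nu$ be the Gaussian law with density proportional to $p_Ep_{E'}/p_0$. By Lemma \ref{lem:det}, its covariance is $\Id+E+E'+EE'+E'E+O(n^{-3/4})$ in operator norm. By \eqref{band} and the smoothness of $e_k$,
\[
\tr(\mathsf V_kEE')=\tr(\mathsf V_kDD')+\frac{\rho^2}2\sum_{i,j}(\mathbf e_{k,i}-\mathbf e_{k,j})A_{ij}A'_{ij}=O(\sqrt n\,d_n^2+d_n)=o(1).
\]
Under $\nu$, therefore, $V$ has mean $a+a'+o(1)$ and covariance $\Id+o(1)$, and the operator norms of its coordinates tend to zero. So $\int\varphi_1(V)\,d\nu=(1+o(1))\varphi_2(a+a')$, uniformly over good draws. Note also that
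\[
e^{a\cdot a'}\varphi_2(a+a')=\varphi_2(a-a').
\]
Let $q_\theta$ be the density of $Q_{n,\theta}$ and $\mathcal O_n=2N/\sqrt n$, so that $\rho^2N=\theta^2\mathcal O_n$. Lemma \ref{lem:det} and \eqref{trace} now give
\begin{align}
\int_{V\in\mathcal K}\frac{q_\theta^2}{\tilde q}
&\le(1+o(1))\,|\mathcal K|\,\E\big[\mathbf 1_{\rm good}\,\varphi_2(a-a')\,e^{\Upsilon+(1+o(1))\theta^2\mathcal O_n}\big]\notag\\
&=(1+o(1))\,\E^*\big[\mathbf 1_{\rm good}\,e^{\Upsilon+(1+o(1))\theta^2\mathcal O_n}\big].\label{replica}
\end{align}
The indicator requires both draws to be good. Under $\E^*$, the triple $(a,U,U')$ keeps its law, and $a'-a$ is an independent $N(0,2\,\Id)$ vector.

\emph{Step 3: the overlap.} We show that, for every $\lambda>0$ and fixed $\varepsilon$,
\begin{equation}\label{sharp}
\limsup_{K\to\infty}\ \sup_R\ \limsup_{n\to\infty}\E^*\big[\mathbf 1_{\rm good}\,e^{\lambda\mathcal O_n}\big]\le\mathfrak z(\lambda).
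\end{equation}
Let $\Lambda_n(x)=(1+d_n-|x|)^+$, whose integral tends to one. For a good draw, $A'_{ij}\le\Lambda_n(nT'_{i/n}-nS'_{j/n})$. Hence $\mathcal O_n\le\sum_i\mathcal Y_i$, where
\[
\mathcal Y_i=\frac2{\sqrt n}\sum_jA_{ij}\Lambda_n(i-j+\sqrt n\,G_{ij}),\qquad G_{ij}=H'(\tfrac in)+H'(\tfrac jn)+U'(\tfrac in).
\]
Condition on a good $(a,U)$ and drop the restriction on $(a',U')$. All bounds below are uniform in this conditioning. Since $0\le\mathcal Y_i\le8/\sqrt n$ for large $n$, there are $\lambda_n\to\lambda$ with
\begin{equation}\label{expand}
e^{\lambda\sum_i\mathcal Y_i}\le\prod_i(1+\lambda_n\mathcal Y_i)=\sum_k\lambda_n^k\sum_{i_1<\dots<i_k}\mathcal Y_{i_1}\cdots\mathcal Y_{i_k}.
\end{equation}
Fix $i_1<\dots<i_k$ and $j_1,\dots,j_k$ with $A_{i_rj_r}>0$. Put $t_r=i_r/n$ and $t_0=0$. The vector $(G_{i_rj_r})_r$ is Gaussian, with covariance $\Sigma$, say. Bounding its density by its maximum,
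\begin{equation}\label{density}
\E^*\prod_r\Lambda_n(i_r-j_r+\sqrt n\,G_{i_rj_r})\le\frac{(1+d_n)^{2k}}{(2\pi n)^{k/2}\sqrt{\det\Sigma}}.
\end{equation}
For $c\in\R^k$ define $y\in\R^K$ by $y_l=\sum_rc_r(e_l(i_r/n)+e_l(j_r/n))$. Then
\begin{equation}\label{var}
c^\top\Sigma c=2|y|^2+\Var\Big(\sum_rc_rU'(t_r)-\tfrac12\sum_ly_l\,\mathbf e_l\cdot\mathbf U'\Big).
\end{equation}
We derive two bounds from this.

First, keep only the term $2|y|^2$. By \eqref{band}, if the $t_r$ converge, the matrix of this quadratic form converges to $8\Sigma_K$, where
\[
\Sigma_K=\Big(\sum_{l\le K}e_l^\infty(t_r)e_l^\infty(t_{r'})\Big)_{r,r'\le k}.
\]
Since $\sum_jA_{ij}\le1+d_n$, \eqref{density} yields
\begin{equation}\label{pointwise}
\limsup_n\ n^k\,\E^*[\mathcal Y_{i_1}\cdots\mathcal Y_{i_k}]\le(4\pi)^{-k/2}(\det\Sigma_K)^{-1/2},
\end{equation}
where the right side may be infinite. By Parseval's identity, $\Sigma_K\to(t_r\wedge t_{r'})$ as $K\to\infty$, and this limit has determinant $\prod_r(t_r-t_{r-1})$.

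Second, Lemma \ref{lem:prior}(b) gives $\Var(\sum_ly_l\mathbf e_l\cdot\mathbf U')\le|y|^2$. So \eqref{var} implies $2\Sigma\ge\Cov(U'(t_r))_r$ in the sense of quadratic forms. For those $r$ with $t_r-t_{r-1}<2^{1-l_*}$ use $\mathcal Y_{i_r}\le8/\sqrt n$, and apply \eqref{density} to the remaining coordinates. For each of these, Lemma \ref{lem:prior}(a) shows that the conditional variance of $U'(t_r)$ given the earlier values is at least $\varepsilon^2\sigma(t_r-t_{r-1})^2$. Now $\sigma(s)\gtrsim s\log^2(8/s)$. Because $\mu>\frac12$, we also have $\sqrt n\lesssim1/(s\log^2(8/s))$ for $s<2^{1-l_*}$. Altogether, for large $n$ and all $k$,
\begin{equation}\label{dom}
n^k\,\E^*[\mathcal Y_{i_1}\cdots\mathcal Y_{i_k}]\le\prod_r\varpi(t_r-t_{r-1}),\qquad\varpi(s)=\frac{c_\varepsilon}{s\log^2(8/s)},
\end{equation}
where $c_\varepsilon$ does not depend on $K$ or $R$.

The function $\varpi$ is decreasing and integrable on $(0,1]$. For large $x$,
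\[
\sum_k(2\lambda)^k\int_{\sum s_r\le1}\prod_r\varpi(s_r)\,ds\le e^x\sum_k\Big(2\lambda\int_0^1e^{-xs}\varpi(s)\,ds\Big)^k<\infty.
\]
Take expectations in \eqref{expand} and write each inner sum as an integral over $(s_r)$, with $i_r-i_{r-1}=\lceil ns_r\rceil$. By \eqref{dom} we may apply the reverse Fatou lemma, first as $n\to\infty$ and then as $K\to\infty$. With \eqref{pointwise} and \eqref{second}, this proves \eqref{sharp}.

\emph{Step 4: conclusion.} Fix $\gamma>0$. For each $\theta\in\Theta$ choose a bounded continuous function $g_\theta$ of finitely many coordinates with $\E(Z_\theta-g_\theta(\xi))^2\le\gamma$, and take $g_0=1$. Apply H\"older's inequality to \eqref{replica}, with conjugate exponents $p'$ for $e^\Upsilon$ and $p$ for the rest. By Lemma \ref{lem:prior}(b), the first factor is at most $\exp(c_0^2p'\varepsilon^4)$ if $c_0p'\varepsilon^2\le1$. By \eqref{sharp}, the second is asymptotically at most $\mathfrak z(p^2\theta^2)$. Choosing $p$ close to one, then $\varepsilon$ small, and then $K$ large, we obtain
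\[
\limsup_n\int_{V\in\mathcal K}q_\theta^2/\tilde q\le\E Z_\theta^2+\gamma\qquad\text{for all }\theta\in\Theta\text{ and all }R.
\]
By \eqref{cube}, choose $R$ so that $2(1+\sup|g_\theta|)\limsup_nQ_{n,\theta}(V\notin\mathcal K)\le\gamma$ for all $\theta\in\Theta$. Part (i) gives $\int g_\theta(\eta_n)q_\theta\to\E[Z_\theta g_\theta(\xi)]$. Expanding the square and using \eqref{ref},
\[
\limsup_n\int_{V\in\mathcal K}\frac{(q_\theta-g_\theta(\eta_n)\tilde q)^2}{\tilde q}\le\E(Z_\theta-g_\theta(\xi))^2+2\gamma\le3\gamma.
\]
Since $\int\tilde q\to1$, it follows that
\[
\limsup_n\int|q_\theta-g_\theta(\eta_n)\tilde q|\le\sqrt{3\gamma}+\gamma,\qquad\theta\in\Theta.
\]
The case $\theta=0$ shows that $q_0$ and $\tilde q$ are close in $L^1$. Consequently $q_\theta/q_0-g_\theta(\eta_n)$ tends to zero in $Q_{n,0}$-probability as $n\to\infty$ and then $\gamma\to0$. In the same double limit, $(g_\theta(\eta_n))_{\theta\in\Theta}$ converges in law to $(Z_\theta)_{\theta\in\Theta}$. Letting $\gamma=\gamma_n\to0$ slowly enough gives the priors required in (ii).
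\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By the Neyman--Pearson lemma, the two limits are the least sum of errors and the greatest power at level $\alpha$ for testing $\mathbb Q_0$ against $\mathbb Q_\theta$. With the priors of Theorem \ref{thm:kpz}(ii), every test $\phi$ and every $c\ge0$ satisfy
\[
c\,Q_{n,0}\phi+Q_{n,\theta}(1-\phi)\ge\int\Big(c\wedge\frac{dQ_{n,\theta}}{dQ_{n,0}}\Big)dQ_{n,0}\longrightarrow\E[c\wedge Z_\theta]=1-\E(Z_\theta-c)^+.
\]
So no sequence of tests does better than either limit. Conversely, any test in the limit experiment can be approximated in $L^2(\mathbb Q_0)$ by a continuous $[0,1]$-valued function $g$ of finitely many coordinates. Since $Z_\theta\in L^2$, this approximates both error probabilities. For the power statement, first multiply the optimal test by a constant slightly less than one, so that the level of $g$ is below $\alpha$. By Theorem \ref{thm:kpz}(i), the error probabilities of $g(\eta_n)$ converge to those of $g$, uniformly over $\cC_{\beta,n}$.
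\end{proof}

\begin{thebibliography}{99}
\bibitem{AKQ1} T. Alberts, K. Khanin and J. Quastel. The intermediate disorder regime for directed polymers in dimension $1+1$. \emph{Ann. Probab.}, 42:1212--1256, 2014.
\bibitem{AKQ2} T. Alberts, K. Khanin and J. Quastel. The continuum directed random polymer. \emph{J. Stat. Phys.}, 154:305--326, 2014.
\bibitem{ACHZ} E. Arias-Castro, E. J. Cand\`es, H. Helgason and O. Zeitouni. Searching for a trail of evidence in a maze. \emph{Ann. Statist.}, 36:1726--1757, 2008.
\bibitem{BNHLS} O. E. Barndorff-Nielsen, P. R. Hansen, A. Lunde and N. Shephard. Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. \emph{Econometrica}, 76:1481--1536, 2008.
\bibitem{BNPS} O. E. Barndorff-Nielsen, J. Pedersen and K. Sato. Multivariate subordination, self-decomposability and stability. \emph{Adv. Appl. Probab.}, 33:160--187, 2001.
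\bibitem{BNS} O. E. Barndorff-Nielsen and N. Shephard. Econometric analysis of realized covariation: high frequency based covariance, regression, and correlation in financial economics. \emph{Econometrica}, 72:885--925, 2004.
\bibitem{BPP} I. Benjamini, R. Pemantle and Y. Peres. Unpredictable paths and percolation. \emph{Ann. Probab.}, 26:1198--1211, 1998.
\bibitem{Bibinger} M. Bibinger. Efficient covariance estimation for asynchronous noisy high-frequency data. \emph{Scand. J. Stat.}, 38:23--45, 2011.
\bibitem{Clark} P. K. Clark. A subordinated stochastic process model with finite variance for speculative prices. \emph{Econometrica}, 41:135--155, 1973.
\bibitem{DNO} W. F. Darsow, B. Nguyen and E. T. Olsen. Copulas and Markov processes. \emph{Illinois J. Math.}, 36:600--642, 1992.
\bibitem{Glaeser} G. Glaeser. Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier}, 13:203--210, 1963.
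\bibitem{HM} O. H\"aggstr\"om and E. Mossel. Nearest-neighbor walks with low predictability profile and percolation in $2+\varepsilon$ dimensions. \emph{Ann. Probab.}, 26:1212--1231, 1998.
\bibitem{HY} T. Hayashi and N. Yoshida. On covariance estimation of non-synchronously observed diffusion processes. \emph{Bernoulli}, 11:359--379, 2005.
\bibitem{HRY} M. Hoffmann, M. Rosenbaum and N. Yoshida. Estimation of the lead-lag parameter from non-synchronous data. \emph{Bernoulli}, 19:426--461, 2013.
\bibitem{KL} S. W. P. Kim and A. Lamacraft. The planted directed polymer: inferring a random walk from noisy images. arXiv:2404.07263, 2024.
\bibitem{Koike} Y. Koike. On the asymptotic structure of Brownian motions with a small lead-lag effect. arXiv:1601.03614, 2016.
\bibitem{Lepski} O. V. Lepski. On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466, 1990.
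\bibitem{SZ} O. Sauri and T. C. Zinn. Estimating the copula of a class of time-changed Brownian motions: a non-parametric approach. arXiv:2011.06955, 2020.
\bibitem{vdVW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.
\end{thebibliography}

\end{document}
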